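\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\def\f{\tilde{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{appxlemma}{Lemma}[section]
\newtheorem{appxproposition}[appxlemma]{Proposition}

\title{Stochastic Optimization with Optimal Acceleration\\ for Randomly Perturbed Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation turns a sum of $n$ losses into a sum of $n$ expectations. For composite
strongly convex problems of this type with condition number $\kappa$, the stochastic MISO
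algorithm of Bietti and Mairal reaches accuracy $\epsilon$ with
$O((n+\kappa)\log(1/\epsilon)+\nu)$ gradients. Here $\nu=\sigma_p^2/(\mu\epsilon)$, and
$\sigma_p^2$ is the variance of the perturbations \emph{at the optimum}. Later accelerated
variants require a variance bound at every point. We obtain the complexity
$O((n+\sqrt{n\kappa})\log(1/\epsilon)+\nu+\kappa^{2/3}\nu^{1/3})$ with no assumption beyond
those of composite stochastic MISO. A matching lower bound for all randomized first-order
methods shows that the last term is the exact price of controlling the noise only at the optimum.
Our method evaluates each stored perturbation many times, and we prove that such reuse is necessary.
\end{abstract}

\section{Introduction}

When a model is trained with Dropout or with random transformations of its inputs, each of the
$n$ training examples is replaced by a distribution of perturbed examples. The resulting problem is
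\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\Big\{F(x):=f(x)+h(x)\Big\},\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad
f_i(x)=\E_\rho[\f_i(x,\rho)],
\end{equation}
where $\rho$ is the perturbation and $h$ is a proper closed convex function with a computable
proximal operator. Suppose that the losses $\f_i(\cdot,\rho)$ are $L$-smooth and $\mu$-strongly
convex, as happens with $\ell_2$ regularization, and let $\kappa=L/\mu$. Bietti and
Mairal~\cite{BM} showed that their algorithm, stochastic MISO (S-MISO), has complexity
\begin{equation}\label{eq:smiso}
O\Big((n+\kappa)\log\frac1\epsilon+\nu\Big),\qquad \nu:=\frac{\sigma_p^2}{\mu\epsilon}.
\end{equation}
The constant $\sigma_p^2$ only accounts for the perturbations, and it is only measured at the
minimizer $x^*$. The second property matters: for least squares with Dropout, the gradient variance
grows quadratically in $x$ and has no uniform bound.

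The weak point of~\eqref{eq:smiso} is its linear dependence on $\kappa$. Without perturbations,
acceleration replaces $\kappa$ by $\sqrt{n\kappa}$~\cite{Katyusha,LZ}. In this paper, we determine
how much of that gain survives when the noise is controlled only at $x^*$. Our algorithm,
\emph{Replay-SVRG}, has complexity
\begin{equation}\label{eq:intro}
O\Big((n+\sqrt{n\kappa})\log\frac1\epsilon+\nu+\kappa^{2/3}\nu^{1/3}\Big).
\end{equation}
Since $\kappa^{2/3}\nu^{1/3}\le\kappa+\nu$, this is at most of order~\eqref{eq:smiso}, and it is
polynomially smaller when $n,\nu\ll\kappa$. The precise form of~\eqref{eq:intro}, given
in~\eqref{eq:complexity}, is optimal up to a universal constant. We also show that a method that
evaluates each perturbed example a bounded number of times needs $\Omega(\kappa)$ gradients, even
when $\sigma_p=0$. No sharper analysis of S-MISO, with or without momentum, could therefore
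give~\eqref{eq:intro}.

\paragraph{Related work.}
Zheng and Kwok~\cite{ZK} reduced the memory cost of S-MISO for linear models. The closest work is
that of Kulunchakov and Mairal~\cite{KM}, who obtain
$O((n+\sqrt{n\kappa})\log(1/\epsilon)+\tilde\sigma^2/(\mu\epsilon))$, where $\tilde\sigma^2$ bounds
the perturbation variance at \emph{all} points; see also~\cite{KM2,Varag}. Our lower bound shows
that no algorithm satisfies this bound with $\sigma_p$ in place of $\tilde\sigma$.

For a single expectation, accelerated methods that use the variance at the optimum are analyzed
in~\cite{IJLL,WS21}. They need few mini-batch steps, but under our assumptions their total number
of gradients still contains a term $\kappa\log(1/\epsilon)$. Sharper bounds are known for least
squares~\cite{Jain}, or in terms of additional noise and Hessian parameters~\cite{JP}. To our
knowledge, the term linear in $\kappa$ had not been removed from~\eqref{eq:smiso} under its own
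assumptions.

Our building blocks are known. The inner solver and its one-step analysis follow accelerated
versions~\cite{Katyusha,Varag,MiG} of SVRG~\cite{JZ,XZ}, and the logarithmic gain for $n\gg\kappa$
is due to Hannah et al.~\cite{Hannah} in the unperturbed case. Growing samples appear
in~\cite{DLH,Frostig,MR}, stored random seeds in~\cite{KM}, and the value of reusing samples is
studied in other models in~\cite{Echo,Novoselov}. The lower bounds adapt the chain functions
of~\cite{LZ,Nesterov}, the random rotations of~\cite{WS16}, the smoothed maxima of~\cite{GN}, and a
rare-event argument as in~\cite{WS21}. The contributions of this paper are the rate~\eqref{eq:intro},
the two-phase scheme that attains it, its optimality, and the necessity of reuse.

\paragraph{Paper organization.}
Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:analysis} gives its convergence
rate, and Section~\ref{sec:lower} states the lower bounds. Appendix~\ref{app:global} treats
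objectives whose strong convexity holds only in expectation. The proofs of the main results are in
Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{The Replay-SVRG Algorithm for Composite Objectives}\label{sec:algo}

\begin{table}[tb]
\caption{Number of gradients needed for $\E[F(x)-F(x^*)]\le\epsilon$, with
$\nu=\sigma_p^2/(\mu\epsilon)$. Problem constants inside logarithms are omitted. The uniform
variance $\tilde\sigma^2$ may be infinite under (H1) and (H2).}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Method & Variance bounded & Complexity\\ \hline
S-MISO~\cite{BM} & at $x^*$ & $O\big((n+\kappa)\log\frac1\epsilon+\nu\big)$\\ \hline
Accelerated SVRG~\cite{KM} & everywhere &
$O\big((n+\sqrt{n\kappa})\log\frac1\epsilon+\frac{\tilde\sigma^2}{\mu\epsilon}\big)$\\ \hline
Replay-SVRG & at $x^*$ &
$O\big((n+\sqrt{n\kappa})\log\frac1\epsilon+\nu+\kappa^{2/3}\nu^{1/3}\big)$\\ \hline
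Lower bound ($\kappa\ge n$) & at $x^*$ &
$\Omega\big((n+\sqrt{n\kappa})\log\frac1\epsilon+\nu+\kappa^{2/3}\nu^{1/3}\big)$\\ \hline
\end{tabular}
\end{center}
\end{table}

We make two assumptions.
\begin{itemize}
\item (H1) \textbf{smoothness}: $\f_i(\cdot,\rho)$ is convex and $L_i$-smooth for all $i,\rho$.
\item (H2) \textbf{strong convexity of perturbed datasets}: $\frac1n\sum_i\f_i(\cdot,\rho_i)$ is
$\mu$-strongly convex for all $\rho_1,\dots,\rho_n$.
\end{itemize}
From now on, $L=\frac1n\sum_iL_i$, $\kappa=L/\mu$ and $F^*=F(x^*)$. Both assumptions follow from
conditions (A3) and (A4) of the composite theorem of~\cite{BM}, which ask that every single loss
be $\mu$-strongly convex. The letters $c,C$ denote positive universal constants.

\paragraph{Complexity results.}
Indices are sampled from a distribution $q$ with $q_i>0$ and $nq_i\ge L_i/(2L)$. As in~\cite{BM},
the noise is measured by
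\[
\sigma_i^2=\E_\rho\|\nabla\f_i(x^*,\rho)-\nabla f_i(x^*)\|^2<\infty,\qquad
\sigma_p^2=\frac1n\sum_i\sigma_i^2,\qquad \sigma_q^2=\frac1n\sum_i\frac{\sigma_i^2}{nq_i}.
\]
The default choice $q_i=(L+L_i)/(2nL)$ gives $\sigma_q^2\le2\sigma_p^2$ and leads to
Table~\ref{tab}. We count two resources separately: the number $T$ of gradient evaluations, and the
number $N\le T$ of perturbed examples $(i,\rho)$ that are drawn. For S-MISO, $N=T$.

\paragraph{Motivation from application cases.}
Augmentation is most useful on small datasets, where weak regularization often gives
$\kappa\gg n$. This is the regime in which~\eqref{eq:intro} gains the most. The count $N$ matters
when a linear model is trained on top of a fixed network, because a new perturbed example then
costs a forward pass, while a gradient on stored features costs $O(p)$.

\begin{algorithm}[tb]
\caption{One round of Replay-SVRG: $\mathrm{Round}(x,M,M',K)$}\label{alg:round}
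\begin{algorithmic}
\STATE \textbf{Input:} $x\in\dom h$; integers $n\le M\le M'$; number of sweeps $K$.
\STATE \textbf{Pool.} For each $i$, draw $b_i=\lceil Mq_i\rceil$ new perturbations $\rho_{ij}$, and set
\[
\phi_{ij}=\f_i(\cdot,\rho_{ij}),\qquad \hat f=\frac1n\sum_{i=1}^n\frac1{b_i}\sum_{j=1}^{b_i}\phi_{ij}.
\]
\STATE Let $\beta=\frac12\sqrt{\kappa/(\kappa+M)}$, $S=\lceil85\sqrt{1+\kappa/M}\rceil$ and
$\eta=1/(24(L+\mu M'))$.
\STATE Let $\alpha_1=1-\beta$, let $\alpha_s\in(0,1)$ solve $\alpha_s^2=(1-\alpha_s)\alpha_{s-1}^2$,
and let $\gamma_s=\beta/(4L\alpha_s)$.
\STATE \textbf{Replay.} Set $w\leftarrow x$.
\FOR{each of $K$ sweeps}
\STATE Set $z\leftarrow w$.
\FOR{epochs $s=1,\dots,S$}
\STATE Compute $\nabla\hat f(w)$. Then, $M$ times, sample $(i,j)$ and update
\[
y\leftarrow\alpha_sz+(1-\alpha_s)w,\quad
g\leftarrow\nabla\hat f(w)+\frac{\nabla\phi_{ij}(y)-\nabla\phi_{ij}(w)}{nq_i},\quad
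z\leftarrow\prox_{\gamma_sh}(z-\gamma_sg).
\]
\STATE Set $w\leftarrow\alpha_s\bar z+(1-\alpha_s)w$, where $\bar z$ averages the $M$ new values of $z$.
\ENDFOR
\ENDFOR
\STATE \textbf{Refresh.} Compute $\nabla\hat f(w)$ and set $u_0=w$.
\FOR{$t=1,\dots,M'$}
\STATE Sample $(i,j)$ and a new perturbation $\rho$, and set
\[
g_t=\nabla\hat f(w)+\frac{\nabla\f_i(u_{t-1},\rho)-\nabla\phi_{ij}(w)}{nq_i},\qquad
u_t=\prox_{\eta h}(u_{t-1}-\eta g_t).
\]
\ENDFOR
\STATE \textbf{Output:} $x^+=\frac1{M'}\sum_{t=1}^{M'}u_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Description of Replay-SVRG.}
The method is a sequence of rounds, given in Algorithm~\ref{alg:round}. There, sampling $(i,j)$
means drawing $i\sim q$ and then $j$ uniformly in $\{1,\dots,b_i\}$, independently of the past.

A round first freezes a pool of at most $2M$ perturbed examples. The \emph{replay} phase runs
accelerated SVRG on this pool. The pool is an ordinary finite sum, so no new perturbation noise
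enters the momentum steps. By (H2), the resulting point $w$ is within squared distance about
$\sigma_q^2/(\mu^2M)$ of $x^*$, even when $M\ll\kappa$. However, $F(w)-F^*$ may be large, because a
small pool can miss directions in which $f$ has high curvature. The \emph{refresh} phase corrects
this with non-accelerated steps on new perturbations, using the pool only as a control variate.

\paragraph{Origin of the exponent $2/3$.}
The following informal calculation explains the rate. With $T\le\kappa$ gradients, an accelerated
solver can handle a pool of size $M\approx T^2/\kappa$. This gives a squared distance
$r\approx\kappa\sigma_p^2/(\mu T)^2$. The refresh phase converts it into a suboptimality
$Lr/T\approx\kappa^2\sigma_p^2/(\mu T^3)$, which equals $\epsilon$ when $T=\kappa^{2/3}\nu^{1/3}$.

\paragraph{Memory requirements.}
The algorithm stores a constant number of vectors in $\R^p$ and one random seed for each pool
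element. It keeps no table of gradients.

\paragraph{Limitations and alternative approaches.}
For $h=0$, the analysis of~\cite{BM} also applies when only $f$ is strongly convex.
Appendix~\ref{app:global} recovers the rate~\eqref{eq:smiso} in that generality and shows that
$\kappa\log(1/\epsilon)$ is then unavoidable, so a condition such as (H2) is needed for
acceleration. The algorithm requires $\mu$, the $L_i$ and the budgets, but neither $\sigma_p$ nor the
initial error. Our numerical constants are large, our lower bounds use high dimension, and we
report no experiments.

\section{Convergence Analysis of Replay-SVRG}\label{sec:analysis}

We measure progress with a Lyapunov function that depends on the pool size:
\[
\Psi_M(x)=\mu\|x-x^*\|^2+\frac{M}{M+\kappa}\,(F(x)-F^*).
\]
Strong convexity gives $\Psi_M(x)\le3(F(x)-F^*)$. The weight $M/(M+\kappa)$ is the one that the
refresh phase delivers and also the one that the next replay phase needs. For this reason, changing
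pools costs no logarithmic factor. Write $\tau_M=\sqrt{M(M+\kappa)}$ and $\tau=\tau_n$, which is of
order $n+\sqrt{n\kappa}$.

\begin{proposition}[Recursion on $\Psi$]\label{prop:rec}
Assume (H1) and (H2), and let $K\ge1$. Algorithm~\ref{alg:round} draws at most $2M+M'$ perturbed
examples, evaluates at most $344K\tau_M+2M+2M'$ gradients, and satisfies
\begin{equation}\label{eq:rec}
\E[\Psi_{M'}(x^+)]\le\Big(\frac14\sqrt{\frac{\kappa}{\kappa+M}}\Big)^{K}\Psi_M(x)
+\frac{214\,\sigma_q^2}{\mu M}.
\end{equation}
\end{proposition}

\paragraph{Choice of pool sizes.}
Fix budgets with $7n\le N\le T$ and $T\ge4000\tau$. Let $J\ge0$ be the largest integer such that
$2^Jn\le N/7$ and $\tau_{2^Jn}\le T/4000$. Set
\[
M_k=2^kn\ \ (0\le k\le J),\qquad M_{J+1}=\lfloor N/7\rfloor,\qquad
K_0=\Big\lfloor\frac{T}{1000\tau}\Big\rfloor,\qquad K_1=\dots=K_J=1.
\]
Starting from $x_0\in\dom h$, Replay-SVRG computes $x_{k+1}=\mathrm{Round}(x_k,M_k,M_{k+1},K_k)$
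for $k=0,\dots,J$ and returns $\hat x=x_{J+1}$. The first round reduces the initial error, and the
others reduce the noise.

\begin{theorem}[Convergence of Replay-SVRG]\label{thm:upper}
Assume (H1), (H2) and $\Psi_n(x_0)\le D$, and let
\[
\mathcal E=D\Big(2+\frac n\kappa\Big)^{-T/(4000\tau)}
+\frac{\sigma_q^2}{\mu}\Big(\frac1N+\frac{\kappa}{T^2}\Big).
\]
Replay-SVRG uses at most $N$ perturbed examples and $T$ gradients, and
\begin{equation}\label{eq:upper}
\mu\,\E\|\hat x-x^*\|^2\le C\mathcal E,\qquad
\E[F(\hat x)-F^*]\le C\Big(1+\frac\kappa N\Big)\mathcal E.
\end{equation}
\end{theorem}

\paragraph{Resulting complexity.}
Take $N=T$ and the default $q$. The noise term in function values is then of order
$\frac{\sigma_p^2}{\mu T}(1+\frac\kappa T)^2$. Hence $\E[F(\hat x)-F^*]\le\epsilon$ holds with
\begin{equation}\label{eq:complexity}
T=O\Big(\tau+\tau\,\frac{\log(1+\Lambda)}{\log(2+n/\kappa)}+\nu+\kappa^{2/3}\nu^{1/3}\Big),
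\qquad \Lambda=\Big(1+\frac\kappa\tau\Big)\frac D\epsilon.
\end{equation}
The factor $1+\kappa/\tau$ in $\Lambda$ causes no loss against~\eqref{eq:smiso}, because the
prefactor $1+\kappa/N$ in~\eqref{eq:upper} is at most $2$ once $N=T\ge\kappa$. If gradients are
cheap and $T$ is taken large, then $N=O(n+\nu+\sqrt{\kappa\nu})$ perturbed examples suffice.

\section{Lower Bounds}\label{sec:lower}

A \emph{method with budget $(N,T)$} draws at most $N$ perturbed examples $(i,\rho)$, choosing the
index $i$ each time. It makes at most $T$ queries, each returning the value and gradient of one
previously drawn loss $\f_i(\cdot,\rho)$ at a point of its choice. It learns about the losses and
about $\rho$ only through these answers, and it respects its budgets whatever the answers are. It
may be randomized, and its queries and output are unrestricted.

Let $\mathcal P$ be the class of problems~\eqref{eq:problem}, in any dimension, with $h=0$, $x_0=0$,
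$\sigma_p\le\sigma$ and $\Psi_n(0)\le D$, in which every $\f_i(\cdot,\rho)$ is $L$-smooth and
$\mu$-strongly convex. These problems satisfy our assumptions and all those of~\cite{BM}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\kappa\ge12$, $n\le N\le T$ and $T\ge\tau$, and let
\[
\underline{\mathcal E}=\min\Big\{D,\ D\Big(2+\frac n\kappa\Big)^{-50T/\tau}
+\frac{\sigma^2}{\mu}\Big(\frac1N+\frac\kappa{T^2}\Big)\Big\}.
\]
For every method with budget $(N,T)$, there is a problem in $\mathcal P$ on which
\[
\mu\,\E\|\hat x-x^*\|^2\ge c\,\underline{\mathcal E},\qquad
\E[F(\hat x)-F^*]\ge c\Big(1+\frac\kappa N\Big)\underline{\mathcal E}.
\]
\end{theorem}

Thus both bounds of Theorem~\ref{thm:upper} are optimal jointly in $N$ and $T$ whenever the noise
term is below $D$, up to universal constants in front and in the exponent.

\begin{corollary}[Optimal complexity]\label{cor}
Let $\kappa\ge12$ and $\epsilon\le c_0D$, where $c_0>0$ is universal. The number of gradients needed
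to reach expected suboptimality $\epsilon$ on all of $\mathcal P$ is of the exact
order~\eqref{eq:complexity}, with $\nu=\sigma^2/(\mu\epsilon)$.
\end{corollary}

The last result explains why the algorithm replays its perturbations.

\begin{theorem}[Reuse is necessary]\label{thm:reuse}
Consider a method that queries each perturbed example at most $k$ times and makes at most $T$
queries, where $1\le T\le\kappa/(1600k)$. For every $n$, there is a problem with $h=0$,
$\sigma_p=0$, and $L$-smooth, $\mu$-strongly convex losses on which
\[
\E[F(\hat x)-F^*]\ge\tfrac1{10}(F(0)-F^*).
\]
\end{theorem}

The case $k=1$ covers S-MISO and SGD with any form of momentum. For $\kappa\ge n$, the
rate~\eqref{eq:complexity} forces $k$ to be at least of order $\sqrt{\kappa/n}$, up to a logarithm.
This is the average number of times that a sweep uses each element of the first pool.

\appendix

\section{Extension to Global Strong Convexity}\label{app:global}

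In this appendix, $f$ is $\bar\mu$-strongly convex and $\bar\kappa=L/\bar\mu$. Assumption (H2) may
fail, or may hold only with a smaller constant $\mu$. We use Lemma~\ref{lem:refresh} below, whose
proof does not need (H2).

\begin{appxproposition}[Rounds without replay]\label{prop:global}
Assume (H1) and $T\ge C(n+\bar\kappa)$. From any $x\in\dom h$, a sequence of rounds with $K=0$ and
suitable step-sizes uses at most $T$ gradients and returns $x'$ with
\[
\E[F(x')-F^*]\le2^{-cT/(n+\bar\kappa)}(F(x)-F^*)+\frac{C\sigma_q^2}{\bar\mu T}.
\]
\end{appxproposition}
\begin{proof}
Consider a round with $K=0$, $M=n$, $M'\ge n+6144\bar\kappa$ and $\eta=32/(\bar\mu M')$. It costs at
most $4M'$ gradients. Let $\Delta=F(x)-F^*$. Since $w=x$ is independent of the pool, the quantities
in Lemma~\ref{lem:refresh} satisfy $E=B_f(x,x^*)\le\Delta$ and $r_0\le2\Delta/\bar\mu$. That lemma
and convexity give
\[
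\E[F(x^+)-F^*]\le\frac{2r_0}{\eta M'}+24\eta(L\Delta+\sigma_q^2)
\le\frac\Delta4+\frac{768\,\sigma_q^2}{\bar\mu M'}.
\]
If $M'$ is kept fixed or doubled between rounds, induction bounds the error after $k$ rounds by
$4^{-k}\Delta+1536\sigma_q^2/(\bar\mu M')$, with the current $M'$. Spend half of the budget with
$M'=n+\lceil6144\bar\kappa\rceil$, and the other half doubling $M'$. At the end,
$k\ge cT/(n+\bar\kappa)$ and $M'\ge cT$.
\end{proof}

\paragraph{When (H2) fails.}
Proposition~\ref{prop:global} gives~\eqref{eq:smiso}, and its dependence on $\bar\kappa$ cannot be
improved (compare~\cite[Theorem~4]{WS21}). Take $\f_i(x,\rho)=\frac{L\rho}2(x-\vartheta)^2$ on $\R$,
where $\rho$ is Bernoulli with mean $1/\bar\kappa$ and $\vartheta$ is a uniform random sign. Then
$\sigma_p=0$. With probability $(1-1/\bar\kappa)^T$, the first $T$ losses drawn are zero and reveal
nothing about $\vartheta$. The expected error is therefore at least $(1-1/\bar\kappa)^T(F(0)-F^*)$.

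\paragraph{When (H2) holds with $\mu<\bar\mu$.}
Apply Proposition~\ref{prop:global} to the output of Replay-SVRG with $N=T$. With $2T$ gradients, the
error is at most
\[
C\,2^{-cT/(n+\bar\kappa)}\Big(1+\frac\kappa T\Big)\mathcal E+\frac{C\sigma_q^2}{\bar\mu T}.
\]
The combination thus keeps the accelerated rate and benefits from the larger modulus $\bar\mu$.

\section{Proofs for the Upper Bound (Section~\ref{sec:analysis})}\label{app:upper}

Write $B_\phi(x,y)=\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}$ and $\hat F=\hat f+h$. The function
$\hat f$ is the average of $\frac1n\sum_i\phi_{ij_i}$ over all $(j_1,\dots,j_n)$. It is therefore
convex and $L$-smooth, and $\mu$-strongly convex under (H2). The same holds for $f$. We use three
standard facts.

First, a convex $L_i$-smooth function $\phi$ satisfies
$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L_iB_\phi(x,y)$~\cite[Theorem~2.1.5]{Nesterov}. Since
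$L_i/(nq_i)\le2L$, this gives
\begin{equation}\label{eq:coco}
\E_{i,j}\frac{\|\nabla\phi_{ij}(x)-\nabla\phi_{ij}(y)\|^2}{(nq_i)^2}\le4LB_{\hat f}(x,y),\qquad
\E_{i,\rho}\frac{\|\nabla\f_i(x,\rho)-\nabla\f_i(y,\rho)\|^2}{(nq_i)^2}\le4LB_f(x,y).
\end{equation}
Second, if $z^+=\prox_{\gamma h}(z-\gamma g)$, strong convexity of the proximal problem gives
\begin{equation}\label{eq:three}
\ip{g}{z^+-z}+\frac{\|z^+-z\|^2}{2\gamma}+h(z^+)
\le\ip{g}{x^*-z}+h(x^*)+\frac{\|z-x^*\|^2-\|z^+-x^*\|^2}{2\gamma}.
\end{equation}
Third, $-\nabla f(x^*)\in\partial h(x^*)$, so that
\begin{equation}\label{eq:opt}
\ip{\nabla f(x^*)}{x-x^*}+h(x)-h(x^*)\ge0\qquad\text{and}\qquad B_f(x,x^*)\le F(x)-F^*.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:rec} (Recursion on $\Psi$)}

We first prove one lemma for each phase. The first is the usual estimate for accelerated
SVRG~\cite{Katyusha,Varag,MiG}. It is arranged so that the comparison point can be $x^*$, which does
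not minimize $\hat F$.

\begin{appxlemma}[One sweep]\label{lem:sweep}
Condition on the pool and on the point $w$ at the start of a sweep. The point $w'$ at its end satisfies
\[
\E[\hat F(w')-\hat F(x^*)]\le\alpha_S^2\Big(\frac{\beta}{(1-\beta)^2}\big(\hat F(w)-\hat F(x^*)\big)
+\frac{2L}{\beta M}\|w-x^*\|^2\Big),\qquad\text{and }\alpha_S\le\frac2S.
\]
\end{appxlemma}
\begin{proof}
We have $(1/\alpha_s-1/2)^2=1/\alpha_{s-1}^2+1/4$, so $1/\alpha_s\ge1/\alpha_{s-1}+1/2$. Hence
$\alpha_S\le2/S$, and $\beta\le1-\alpha_s$ for all $s$.

Consider one inner step $z\to z^+$ of epoch $s$, with anchor $w_{s-1}$. Write $\alpha=\alpha_s$,
$\gamma=\gamma_s$, $e=g-\nabla\hat f(y)$ and $y^+=\alpha z^++(1-\alpha)w_{s-1}$, so that
$y^+-y=\alpha(z^+-z)$. We have
\[
-\alpha\ip{e}{z^+-z}\le\frac{\beta}{4L}\|e\|^2+\frac{L\alpha^2}{\beta}\|z^+-z\|^2,\qquad
\frac{L\alpha^2}2+\frac{L\alpha^2}\beta\le\frac{2L\alpha^2}{\beta}=\frac{\alpha}{2\gamma}.
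\]
Smoothness of $\hat f$ and convexity of $h$ then give
\[
\hat F(y^+)\le\hat f(y)+\alpha\Big(\ip{g}{z^+-z}+\frac{\|z^+-z\|^2}{2\gamma}+h(z^+)\Big)
+(1-\alpha)h(w_{s-1})+\frac{\beta}{4L}\|e\|^2.
\]
Apply~\eqref{eq:three} and take the expectation over $(i,j)$. We have $\E g=\nabla\hat f(y)$, and
$\frac{\beta}{4L}\E\|e\|^2\le(1-\alpha)B_{\hat f}(w_{s-1},y)$ by~\eqref{eq:coco}. Since
$\alpha(x^*-z)=\alpha(x^*-y)+(1-\alpha)(w_{s-1}-y)$, convexity also gives
\[
\hat f(y)+\alpha\ip{\nabla\hat f(y)}{x^*-z}+(1-\alpha)B_{\hat f}(w_{s-1},y)
\le\alpha\hat f(x^*)+(1-\alpha)\hat f(w_{s-1}).
\]
We obtain
\[
\E[\hat F(y^+)-\hat F(x^*)]\le(1-\alpha)\big(\hat F(w_{s-1})-\hat F(x^*)\big)
+\frac{2L\alpha^2}{\beta}\E\big[\|z-x^*\|^2-\|z^+-x^*\|^2\big].
\]
The next anchor $w_s$ is the average of the $M$ points $y^+$. Let
$d_s=\E[\hat F(w_s)-\hat F(x^*)]$, and let $z_s$ be the value of $z$ after epoch $s$. Averaging over
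the epoch gives
\[
\frac{d_s}{\alpha_s^2}+\frac{2L}{\beta M}\E\|z_s-x^*\|^2
\le\frac{1-\alpha_s}{\alpha_s^2}\,d_{s-1}+\frac{2L}{\beta M}\E\|z_{s-1}-x^*\|^2.
\]
For $s\ge2$, the coefficient of $d_{s-1}$ is exactly $1/\alpha_{s-1}^2$. The inequalities therefore
telescope whatever the signs of the $d_s$. We conclude with $z_0=w_0=w$ and $\alpha_1=1-\beta$.
\end{proof}

The second lemma allows $w$ to depend on the pool. All its expectations are total expectations.

\begin{appxlemma}[Refresh phase]\label{lem:refresh}
Assume (H1) and $\eta\le1/(24L)$. Let $E=\E B_{\hat f}(w,x^*)$, $r_t=\E\|u_t-x^*\|^2$ and
$\Delta_t=\E[F(u_t)-F^*]$. For $1\le t\le M'$,
\begin{equation}\label{eq:refresh}
\frac12\sum_{k=1}^t\Delta_k+\frac{r_t}{2\eta}
\le\Big(\frac1{2\eta}+\frac L4\Big)r_0+12\eta M'(LE+\sigma_q^2).
\end{equation}
\end{appxlemma}
\begin{proof}
Given the pool and the past, $g_t$ has mean $\nabla f(u_{t-1})$. Let $e_t=g_t-\nabla f(u_{t-1})$. Split
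the numerator in $g_t$ as
\[
\big[\nabla\f_i(u_{t-1},\rho)-\nabla\f_i(x^*,\rho)\big]
+\big[\nabla\f_i(x^*,\rho)-\nabla\phi_{ij}(x^*)\big]
+\big[\nabla\phi_{ij}(x^*)-\nabla\phi_{ij}(w)\big].
\]
The triple $(i,j,\rho)$ is independent of the pool. Given $(i,j)$, the middle term is thus a
difference of two independent copies of $\nabla\f_i(x^*,\cdot)$. After division by $nq_i$, its
second moment is $2\sigma_q^2$. We bound the variance of $g_t$ by a second moment and
use~\eqref{eq:coco} on the other two terms:
\[
\E\|e_t\|^2\le12\big(L\,\E B_f(u_{t-1},x^*)+LE+\sigma_q^2\big).
\]
Next, $-\ip{e_t}{u_t-u_{t-1}}\le\eta\|e_t\|^2+\frac1{4\eta}\|u_t-u_{t-1}\|^2$ and
$\frac L2\le\frac1{4\eta}$. Smoothness of $f$, inequality~\eqref{eq:three} and convexity of $f$ give
\[
\Delta_t\le\frac{r_{t-1}-r_t}{2\eta}+\eta\,\E\|e_t\|^2
\le\frac{r_{t-1}-r_t}{2\eta}+\frac12\E B_f(u_{t-1},x^*)+12\eta(LE+\sigma_q^2).
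\]
Sum these inequalities, using $\E B_f(u_0,x^*)\le Lr_0/2$, and $\E B_f(u_k,x^*)\le\Delta_k$ for $k\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
The pool has at most $M+n\le2M$ elements. An epoch thus costs at most $4M$ gradients, a sweep at
most $4MS\le344\tau_M$, and the refresh phase at most $2M+2M'$. This proves the counts.

\subparagraph{A nonnegative empirical gap.}
Let $\xi=\nabla\hat f(x^*)-\nabla f(x^*)$ and $v=\sigma_q^2/(\mu M)$. By independence,
$\E\|\xi\|^2=n^{-2}\sum_i\sigma_i^2/b_i\le\mu v$. Define
\[
G(y)=\hat F(y)-\hat F(x^*)+\|\xi\|^2/\mu.
\]
By~\eqref{eq:opt}, $\hat F(y)-\hat F(x^*)\ge B_{\hat f}(y,x^*)+\ip{\xi}{y-x^*}$. Moreover,
$|\ip{\xi}{y-x^*}|\le\|\xi\|^2/\mu+\frac\mu4\|y-x^*\|^2$. Strong convexity of $\hat f$ then gives, for
every pool and every $y$,
\begin{equation}\label{eq:G}
G(y)\ge\tfrac12B_{\hat f}(y,x^*)\ge\tfrac\mu4\|y-x^*\|^2.
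\end{equation}

\subparagraph{Recursion on $G$.}
We have $\beta/(1-\beta)^2\le4\beta$ and $2L/(\beta M)=8\beta\mu(1+\kappa/M)$. We also have
$32\beta(1+\kappa/M)/S^2\le\zeta:=\beta/225$. Since $G(w)\ge\max\{0,\hat F(w)-\hat F(x^*)\}$,
Lemma~\ref{lem:sweep} yields
\[
\E G(w')\le\zeta\,\E\Big[\frac{M}{M+\kappa}G(w)+\mu\|w-x^*\|^2\Big]+v.
\]
Let $G_k$ be the expected value of $G$ after $k$ sweeps. The input $x$ is independent of the pool,
so $\E G(x)\le F(x)-F^*+v$ and $G_1\le\zeta(\Psi_M(x)+v)+v$. For later sweeps, \eqref{eq:G} gives
$G_{k+1}\le5\zeta G_k+v$. By induction, $G_K\le\zeta(5\zeta)^{K-1}\Psi_M(x)+2v$. Using~\eqref{eq:G}
again, the final anchor satisfies
\begin{equation}\label{eq:E}
E\le2\zeta(5\zeta)^{K-1}\Psi_M(x)+4v.
\end{equation}

\subparagraph{Recursion on $\Psi$.}
We have $r_0\le2E/\mu$ and $\eta=1/(24\mu(\kappa+M'))$. The right side of~\eqref{eq:refresh} is thus
at most $W=25(\kappa+M')E+\sigma_q^2/(2\mu)$. By convexity, $\E[F(x^+)-F^*]\le2W/M'$ and
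$\E\|x^+-x^*\|^2\le2\eta W$. Therefore
\[
\E\Psi_{M'}(x^+)\le\Big(2+\frac1{12}\Big)\frac{W}{\kappa+M'}\le53E+2v.
\]
Insert~\eqref{eq:E}. Since $5\zeta\le106\zeta\le\beta/2$, the result is at most
$(\beta/2)^K\Psi_M(x)+214v$, which is~\eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Convergence of Replay-SVRG)}

\begin{proof}
The number of draws is at most $\sum_{k=0}^J(2M_k+M_{k+1})\le6M_J+M_{J+1}\le N$. Since
$\tau_{2M}\ge\sqrt2\,\tau_M$, we have $\sum_{k\le J}\tau_{M_k}\le3.5\,\tau_{M_J}$. The number of
gradients is therefore at most
\[
344K_0\tau+348\sum_{k=0}^J\tau_{M_k}+2M_{J+1}\le(0.344+0.305+0.286)\,T\le T.
\]
Let $A_k=\E\Psi_{M_k}(x_k)$ and $\epsilon_0=D(2+n/\kappa)^{-T/(4000\tau)}$. We have
$\frac14\sqrt{\kappa/(\kappa+n)}\le(2+n/\kappa)^{-1/2}$ and $K_0\ge T/(2000\tau)$.
Proposition~\ref{prop:rec}, applied conditionally on the previous rounds, gives
\[
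A_1\le\epsilon_0+\frac{214\sigma_q^2}{\mu M_0},\qquad
A_{k+1}\le\frac{A_k}4+\frac{214\sigma_q^2}{\mu M_k}\quad(1\le k\le J).
\]
As $M_k=2M_{k-1}$ in this range, induction gives $A_{J+1}\le\epsilon_0+428\sigma_q^2/(\mu M_J)$.

By maximality of $J$, either $M_J>N/14$, or $2\tau_{M_J}\ge\tau_{2M_J}>T/4000$. In the second case,
$M_J^2+\kappa M_J\ge(T/8000)^2$, so $M_J\ge c\min\{T,T^2/\kappa\}$. Since $N\le T$, both cases give
$1/M_J\le C(1/N+\kappa/T^2)$. Hence $A_{J+1}\le C\mathcal E$. The two bounds follow from the
definition of $\Psi_{M_{J+1}}$ and from $M_{J+1}\ge N/14$.
\end{proof}

\section{Proofs for the Lower Bounds (Section~\ref{sec:lower})}\label{app:lower}

Both constructions hide directions with a random rotation, through the following standard fact.

\begin{appxlemma}[Hidden directions]\label{lem:rot}
Let $U$ be a uniformly random orthogonal $p\times p$ matrix. A procedure, whose own randomness is
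independent of $U$, adaptively selects $t<p$ vectors $a_1,\dots,a_t$ from a fixed finite set and
observes $Ua_1,\dots,Ua_t$. It then computes a vector $y$. Let $P$ be the orthogonal projection onto
the span of $a_1,\dots,a_t$. For every fixed unit vector $e$ and every $\delta>0$,
\[
\Pr\big(|\ip{U(e-Pe)}{y}|>\delta\|y\|\big)\le\frac1{\delta^2(p-t)}.
\]
\end{appxlemma}
\begin{proof}
Fix the randomness of the procedure and a sequence $a_1,\dots,a_t$. Whether this sequence is
selected, and the value of $y$ if it is, depend on $U$ only through $Ua_1,\dots,Ua_t$. Given these
vectors, $U(e-Pe)$ is uniform on a centered sphere of radius at most $1$ in a subspace of dimension
at least $p-t$. Its squared inner product with $y$ has mean at most $\|y\|^2/(p-t)$, and Markov's
inequality applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Minimax lower bound)}

We start from the block construction of~\cite{LZ}, with links flattened in the spirit
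of~\cite{WS16}. The additional property that we need is a bound on the component gradients at the optimum.

\begin{appxlemma}[Chains with small variance at the optimum]\label{lem:chain}
Let $\kappa\ge12$, $m\ge n$ and $R>0$. Consider a randomized procedure that makes at most $T$
first-order queries to $m$ functions, choosing freely which one to query, and outputs $\hat x$.
There are $\mu$-strongly convex, $(L/2)$-smooth functions $\phi_1,\dots,\phi_m$ whose average $F$,
with minimizer $x^*$, satisfies
\begin{gather}
\Psi_n(0)\le4\mu R^2,\qquad \frac1m\sum_j\|\nabla\phi_j(x^*)\|^2\le4m\mu^2R^2,\label{eq:chain1}\\
\E\|\hat x-x^*\|^2\ge\frac{\chi R^2}8,\qquad\text{where }
\chi=\max\Big\{\big(1+6\sqrt{m/\kappa}\big)^{-4T/m},\ 1-\frac Tm\Big\}.\label{eq:chain2}
\end{gather}
\end{appxlemma}
\begin{proof}
Let $\ell=L/16$, and let $\theta\in(0,1)$ solve $(1-\theta)^2/\theta=2\mu m/\ell=32m/\kappa$. Choose an
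even $H\ge2T$ with $\theta^{2H}\le1/2$. Let $v_{jk}$, for $j\le m$ and $k\le H$, be distinct columns of
$U$. Set $d_{jk}=v_{jk}-v_{j,k+1}$ for $k<H$, and $d_{jH}=\sqrt{1-\theta}\,v_{jH}$. Define
\[
\phi_j(x)=\mu\|x\|^2+\frac\ell2\big(\ip{v_{j1}}{x}-a\big)^2
+\frac\ell2\sum_{k=1}^H\big(|\ip{d_{jk}}{x}|-2\delta\|x\|\big)_+^2,
\]
where $a>0$ is such that $x^\circ=a\sum_{j,k}\theta^kv_{jk}$ has norm $R$. We call the terms of the
sum \emph{links}. We first choose $\delta>0$ small and then $p$ large. Constants in $O(\delta)$
depend on neither $p$ nor $U$.

\subparagraph{Regularity.}
Let $\psi(x)=|\ip{d}{x}|-2\delta\|x\|$ with $d=d_{jk}$. The gradient of $\frac12\psi_+^2$ is locally
Lipschitz away from $0$ and positively homogeneous of degree one, hence Lipschitz. It differs from
$dd^\top x$ by $O(\delta)\|x\|$. The Hessian is $0$ where $\psi<0$. Where $\psi>0$, it equals
\[
\nabla\psi\nabla\psi^\top-\frac{2\delta\psi}{\|x\|}\Big(I-\frac{xx^\top}{\|x\|^2}\Big)=dd^\top+O(\delta).
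\]
Since $v_{j1}v_{j1}^\top+\sum_kd_{jk}d_{jk}^\top\preceq4I$, for small $\delta$ we have
$\mu I\preceq\nabla^2\phi_j\preceq(3\mu+4\ell)I\preceq\frac L2I$ almost everywhere.

\subparagraph{The optimum.}
Suppose first that $\delta=0$, so that $F$ is quadratic. The equation for $\theta$ shows that
$\nabla F(x^\circ)=0$. Consequently, $\nabla\phi_j(x^\circ)=2\mu(x^\circ-mx^\circ_j)$, where
$x_j^\circ=a\sum_k\theta^kv_{jk}$. The mean squared norm of these gradients is $4(m-1)\mu^2R^2$. Also,
\[
F(0)-F(x^\circ)=\frac{\ell a^2\theta}2=\frac{1+\theta}{1-\theta}\cdot\frac{\mu R^2}{1-\theta^{2H}}
\le2\sqrt{1+\frac{\kappa}{8m}}\;\mu R^2\le2\Big(1+\frac\kappa n\Big)\mu R^2,
\]
so $\Psi_n(0)\le3\mu R^2$. For $\delta>0$, gradients change by $O(\delta)\|x\|$ and values by
$O(\delta)\|x\|^2$. Strong convexity gives $\|x^*-x^\circ\|=O(\delta)$, and~\eqref{eq:chain1} follows
for small $\delta$.

\subparagraph{Progress along the chains.}
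Run the procedure against a simulated oracle. At the $k$-th query to $\phi_j$, this oracle reveals
$v_{jk}$ and answers with the links of index at least $k$ deleted. Its answers depend only on
revealed vectors. By Lemma~\ref{lem:rot} and a union bound, for large $p$ the following event has
probability at least $1/2$: every query point $y$, and also the output $y=\hat x$, satisfies
$|\ip{v_{jk}}{y}|\le\delta\|y\|$ for all $v_{jk}$ not revealed before $y$ is chosen. On this event,
the deleted links and their gradients vanish at each query. By induction, the simulated run is the true run.

Let $t_j$ be the number of queries to $\phi_j$, and let $\Pi$ project onto the span of the vectors
$v_{jk}$ that are never revealed. On the same event, $\|\Pi\hat x\|\le\delta\sqrt{mH}\|\hat x\|$.
Since $t_j\le H/2$,
\[
\|\Pi x^\circ\|^2=a^2\sum_j\sum_{k=t_j+1}^H\theta^{2k}\ge\frac{R^2}{2m}\sum_j\theta^{2t_j}
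\ge\frac{R^2}2\max\Big\{\theta^{2T/m},\,1-\frac Tm\Big\}\ge\frac{\chi R^2}2.
\]
Here we used Jensen's inequality, the fact that at least $m-T$ of the $t_j$ vanish, and
$\theta^{-1/2}=\theta^{1/2}+\sqrt{32m/\kappa}\le1+6\sqrt{m/\kappa}$. The triangle inequality gives
\[
(1+\delta\sqrt{mH})\|\hat x-x^\circ\|\ge\|\Pi x^\circ\|-\delta\sqrt{mH}\,R.
\]
For small $\delta$, we conclude that $\|\hat x-x^*\|^2\ge\chi R^2/4$ on the event.
Thus~\eqref{eq:chain2} holds on average over $U$, and hence for some $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound $\mu\E\|\hat x-x^*\|^2$ from below on three problems that have $(L/2)$-smooth losses,
$\sigma_p\le\sigma$ and $\Psi_n(0)\le D/2$. Throughout, $\Psi_n$ is defined with $\kappa=L/\mu$.

\subparagraph{The initial error.}
Use Lemma~\ref{lem:chain} with $m=n$, $\mu R^2=D/8$ and $\f_i(\cdot,\rho)=\phi_i$, so that
$\sigma_p=0$. With $\lambda=n/\kappa$, we have $\tau=n\sqrt{1+1/\lambda}$ and
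\[
4\sqrt{1+1/\lambda}\,\log(1+6\sqrt\lambda)\le50\log(2+\lambda).
\]
Indeed, the left side is at most $24\sqrt2\le50\log2$ if $\lambda\le1$, and
$1+6\sqrt\lambda\le(2+\lambda)^2$ if $\lambda\ge1$. We obtain the bound
$\frac D{64}(2+n/\kappa)^{-50T/\tau}$.

\subparagraph{The term $1/N$.}
On $\R$, let $\f_i(x,\rho)=\frac\mu2(x-\vartheta-\rho)^2$ with $\rho\sim\mathcal N(0,\sigma^2/\mu^2)$.
Take $\vartheta=\pm R$ with equal probabilities, where $\mu R^2=\min\{D/3,\sigma^2/(\mu N)\}$. The
answers are functions of $N$ independent $\mathcal N(\vartheta,\sigma^2/\mu^2)$ variables. The best
test for the sign of $\vartheta$ is the sign of their sum, and it fails with probability at least
$\Pr(\mathcal N(0,1)>1)>1/7$. We obtain the bound $\mu R^2/7$ for one of the two signs.

\subparagraph{The term $\kappa/T^2$.}
Let $m=\lceil T^2/\kappa\rceil$. Since $T^2\ge n\kappa$, we have $n\le m\le2T^2/\kappa$. Let $\rho$ be
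uniform in $\{1,\dots,m\}$, and let $\f_i(\cdot,\rho)=\phi_\rho$ for every $i$. A method for this
problem is a special case of the procedures in Lemma~\ref{lem:chain}. Choose
$\mu R^2=\min\{D/8,\sigma^2/(4m\mu)\}$, so that $\sigma_p\le\sigma$ by~\eqref{eq:chain1}. Since
$\chi\ge\exp(-24T/\sqrt{m\kappa})\ge e^{-24}$, we obtain the bound
$c\min\{D,\sigma^2\kappa/(\mu T^2)\}$.

\subparagraph{From distances to function values.}
On one of these three problems, $\mu\E\|\hat x-x^*\|^2\ge c\,\underline{\mathcal E}$. Modify that
problem by adding $\frac L4\|x-x^*\|^2$ to each drawn loss, independently with probability $1/(2N)$.
The new losses are $L$-smooth and $\mu$-strongly convex. Their gradients at $x^*$ are unchanged, so
$x^*$ and $\sigma_p$ are unchanged. The new objective is $F'=F+\frac L{8N}\|\cdot-x^*\|^2$. The
quantity $\Psi_n(0)$ grows by at most $\frac n{8N}\mu\|x^*\|^2\le D/2$, so the new problem belongs
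to $\mathcal P$.

With probability at least $1/2$, independently of all other randomness, none of the first $N$ draws
is modified. The method then behaves as on the original problem, so its expected squared distance
is at least half of the original one. Finally,
\[
F'(x)-F'(x^*)\ge\Big(\frac\mu2+\frac{L}{8N}\Big)\|x-x^*\|^2
\ge\frac18\Big(1+\frac\kappa N\Big)\mu\|x-x^*\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor} (Optimal complexity)}

\begin{proof}
The upper bound is~\eqref{eq:complexity}. Conversely, suppose that a method reaches accuracy
$\epsilon$ on $\mathcal P$ with $T$ queries. An example that is never queried gives no information,
so we may assume that it makes at most $T$ draws.

For small $c_0$, we must have $T\ge\tau/3$. Otherwise, if $\kappa\ge n$, Theorem~\ref{thm:lower} with
both budgets equal to $\lceil\tau\rceil$ gives an error of at least $cD$. If $\kappa<n$, then
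$T\le n/2$, and Lemma~\ref{lem:chain} with $m=n$ and $\chi\ge1/2$ gives the same conclusion.

Now apply Theorem~\ref{thm:lower} with both budgets equal to $T'=3T\ge\tau$. For small $c_0$, the
minimum defining $\underline{\mathcal E}$ cannot equal $D$. Using
$1+\kappa/T'\ge(1+\kappa/\tau)2^{-T'/\tau}$, we get
\[
\Lambda\Big(2+\frac n\kappa\Big)^{-51T'/\tau}\le C,\qquad
\frac{\nu}{T'}\Big(1+\frac\kappa{T'}\Big)^2\le C.
\]
Together with $T'\ge\tau$, these inequalities bound each term of~\eqref{eq:complexity} by $CT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reuse} (Reuse is necessary)}

\begin{proof}
By scaling, assume $\mu=1$. Set $\ell=\kappa-1\ge\kappa/2$, $\omega=\frac1{2(k+1)}$,
$\Gamma^2=\ell\omega/2$ and $m=2T^2$. Let $u$ and $v_{jl}$, for $j\le m$ and $l\le k$, be distinct
columns of $U$, and let $a_{jl}=-2u+\Gamma v_{jl}$. Define the affine functions
\[
A_{j0}(z)=-\ip{u}{z}-1,\qquad A_{jl}(z)=\ip{a_{jl}}{z}-l\omega\quad(1\le l\le k),
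\]
and the losses
\begin{equation}\label{eq:env}
\phi_j(x)=\frac12\|x\|^2+\min_{\|z\|\le2}\Big\{\max_{0\le l\le k}A_{jl}(z)+\frac\ell2\|z-x\|^2\Big\}.
\end{equation}
Let $\f_i(\cdot,\rho)=\phi_\rho$ for every $i$, with $\rho$ uniform in $\{1,\dots,m\}$. The minimum
in~\eqref{eq:env} is a Moreau envelope. Thus $\phi_j$ is $1$-strongly convex and $\kappa$-smooth, and
$\nabla\phi_j(x)=x+\ell(x-z)$, where $z$ is the minimizer.

\subparagraph{The optimum.}
At $x=u$, the point $z=(1+1/\ell)u$ minimizes $A_{j0}+\frac\ell2\|\cdot-u\|^2$. It lies in the ball, and
$A_{j0}(z)=-2-1/\ell\ge A_{jl}(z)$ for all $l$. It is therefore the minimizer in~\eqref{eq:env}, and
$\nabla\phi_j(u)=0$ for every $j$. Hence $x^*=u$ and $\sigma_p=0$. Moreover, $\phi_j(0)\le0$ and
$\phi_j(u)=-\frac32-\frac1{2\ell}$, so $F(0)-F^*\le2$.

\subparagraph{The simulated run.}
We may assume that at most $T$ examples are drawn. With probability at least $3/4$, the first $T$
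values of $\rho$ are distinct. Condition on such values, so that each $\phi_j$ is queried at most
$k$ times. At the $t$-th query to $\phi_j$, a simulated oracle reveals $a_{jt}$ and answers
using~\eqref{eq:env} with the maximum restricted to $1\le l\le t$. The corresponding minimizer $z$
depends only on the query and on revealed vectors.

If $b=\sum_s\lambda_sa_s$ is a combination of at most $T$ revealed vectors, then
\[
\ip{u}{b}^2\le4T\sum_s\lambda_s^2\le\frac{4T}{\Gamma^2}\|b\|^2\le\frac{64kT}{\kappa}\|b\|^2
\le\frac{\|b\|^2}{25}.
\]
So the projection of $u$ onto their span has norm at most $1/5$. Also, $v_{jl}$ is orthogonal to
this span as long as $a_{jl}$ is not revealed. Let $R'=2+(2+\Gamma)/\ell$ and
$\delta=\min\{1/20,\,\omega/(4\Gamma R')\}$. By Lemma~\ref{lem:rot} and a union bound, for large $p$ the
following two properties hold with probability at least $3/4$:
\begin{itemize}
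\item[(i)] each query $x$ satisfies $|\ip{v_{jl}}{x}|\le\delta\|x\|$ for all $a_{jl}$ not revealed before it;
\item[(ii)] each simulated minimizer $z$, and the output $z=\hat x$, satisfies $\ip{u}{z}\le\|z\|/4$.
\end{itemize}

\subparagraph{The simulated run is the true run.}
Assume (i) and (ii), and consider the $t$-th query $x$ to $\phi_j$. The optimality conditions give
$z=\lambda(x-\bar a/\ell)$, where $\lambda\in(0,1]$ and $\bar a$ is a convex combination of
$a_{j1},\dots,a_{jt}$. In particular, $\lambda\|x\|\le R'$. We have $\ip{v_{jt}}{\bar a}\le\Gamma$, and
$\ip{v_{jl}}{\bar a}=0$ for $l>t$. Property (i) then gives
\[
\Gamma\ip{v_{jt}}{z}\ge-\frac\omega4-\frac{\Gamma^2}\ell=-\frac{3\omega}4,\qquad
\Gamma\ip{v_{jl}}{z}\le\frac\omega4\quad(l>t).
\]
It follows that $A_{jt}(z)\ge A_{jl}(z)$ for $l>t$. By (ii) and $\|z\|\le2$, we also have
\[
A_{jt}(z)-A_{j0}(z)\ge1-\ip{u}{z}-(k+1)\omega\ge0.
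\]
The full maximum is everywhere at least the restricted one, and the two are equal at $z$. Thus $z$ is
also the minimizer in~\eqref{eq:env}, and the simulated answer is the true answer.

With probability at least $1/2$, the true output therefore satisfies $\ip{u}{\hat x}\le\|\hat x\|/4$.
This implies $\|\hat x-u\|^2\ge15/16$. Hence, for some $U$,
\[
\E[F(\hat x)-F^*]\ge\frac{15}{64}\ge\frac1{10}\big(F(0)-F^*\big).\qedhere
\]
\end{proof}

\end{document}
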